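# Spatial Adaptivity of Thresholded Spectral Algorithms: Exact and Minimax Rates on Besov Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A thresholded spectral algorithm shrinks the coefficients of the data in the empirical features of a Mercer kernel. We show that it can be polynomially better than every linear estimator, and than ideal thresholding in the Mercer eigenbasis. For periodic Sobolev kernels of any integer order in one dimension, we determine its learning rate on Besov balls, up to logarithmic factors and uniformly in the noise level. The rate has a new exponent, between the linear and the minimax ones. We then prove that repeating the thresholding step with the features of nested subsamples attains the minimax rate, again up to logarithms, without knowledge of the smoothness. Both results rest on an $\ell^1$ inequality that holds for empirical features and fails for the Mercer eigenfunctions.

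**Key words and phrases.** Learning theory; thresholded spectral algorithm; empirical features; spatial adaptivity; Besov space.

**AMS Subject Classification Numbers.** 68T05, 62G08, 41A25.

## 1 Introduction and Main Results

Let $\rho$ be an unknown probability measure on $X\times\mathbb R$, and let $\mathbf z=\{(x_j,y_j)\}_{j=1}^m$ be an independent sample from it. We want to estimate $f_\rho(x)=\mathbb E[y|x]$ in the norm $\|\cdot\|_\rho$ of $L^2(\rho_X)$, where $\rho_X$ is the marginal on $X$. Our estimators are built from a Mercer kernel $K$ and its reproducing kernel Hilbert space $\mathcal H_K$.

Spectral algorithms, such as regularized least squares and spectral cut-off, apply a filter function to an empirical integral operator [2]. Their optimal rates under source conditions are known [4], and recent work compares them on individual problems [16, 24]. All of them are linear in the outputs. Linear estimators lose a power of $m$ when the smoothness of $f_\rho$ varies over $X$, and wavelet thresholding does not [9, 10].

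Building on [11, 12], Guo, Xiang, Guo and Zhou [13] added a nonlinear step: soft thresholding in the eigenfunctions of the empirical operator, called empirical features. They obtained sparse outputs and rates close to those of linear algorithms. Silin and Fan [22] studied such estimators for high-dimensional linear regression. In these works the prediction bounds come from regularity or sparsity in the population eigenbasis, for which the empirical features stand in. From that viewpoint nothing should be gained for a function with a jump or a peak, since it is not sparse in a trigonometric basis.

We ask whether the empirical features create sparsity of their own, and how much this is worth. We answer both questions for the following kernels. Let $X=\mathbb R/\mathbb Z$, with distance $|x-t|$. Fix an integer $k\ge1$ and numbers $a_l\ge0$ with $a_0>0$ and $a_k=1$. Put
$$K(x,t)=\sum_{j\in\mathbb Z}\frac{e^{2\pi\mathrm ij(x-t)}}{a(2\pi j)},\qquad a(\xi)=\sum_{l=0}^ka_l\xi^{2l}.\tag{1}$$
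This family contains the periodized Laplace and half-integer Matérn kernels. Its inner product is $\langle g,h\rangle_K=\sum_la_l\int g^{(l)}h^{(l)}$. For smooth $g$ this equals $\int(\mathcal Ag)h$, where $\mathcal Ag=\sum_l(-1)^la_lg^{(2l)}$. We assume that $\rho_X$ has a positive Lipschitz density $q$, and that for a known $\sigma\in(0,1]$,
$$\mathbb E\big[e^{t(y-f_\rho(x))}\,\big|\,x\big]\le e^{\sigma^2t^2/2},\qquad\forall t\in\mathbb R.\tag{2}$$

For $n\le m$, let $\mu_n$ be the empirical measure of $x_1,\dots,x_n$. With $K_t=K(\cdot,t)$, define
$$L_K^nh=\int h(t)K_t\,d\mu_n(t),\qquad h\in\mathcal H_K.\tag{3}$$
Take an orthonormal basis $\{\phi_i\}$ of $\mathcal H_K$ consisting of eigenfunctions of $L_K^n$, with eigenvalues $\lambda_i$. For $\lambda_i>0$, define the normalized empirical feature $\psi_i=\phi_i/\sqrt{\lambda_i}$ and its frequency $\omega_i=\lambda_i^{-1/(2k)}$. The $\psi_i$ are orthonormal in $L^2(\mu_n)$. We retain those with
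$$\omega_i\le W_n:=n/\log^3m.$$
Write $S_t(b)=\operatorname{sign}(b)(|b|-t)_+$ and $\tau=4\sigma\sqrt{\log m/m}$.

**Definition 1.1 (Thresholded spectral algorithm).** *For $n=m$ and thresholds $\tau_i\ge0$, let*
$$f_{\mathbf z}=\sum_{\omega_i\le W_m}S_{\tau_i}\big(\langle y,\psi_i\rangle_{\mu_m}\big)\psi_i,\qquad\langle y,\psi_i\rangle_{\mu_m}=\frac1m\sum_{j=1}^my_j\psi_i(x_j).\tag{4}$$

The choice $\tau_i=\gamma\omega_i^k/2$ gives the algorithm of [13] with the cut-off filter. Equal thresholds give the canonical thresholding of [22] on the retained features.

Our second algorithm shrinks towards its previous output. As in Nyström methods [20], its features come from subsamples, but it uses all the labels.

**Definition 1.2 (Iterated algorithm).** *Let $l_*$ be the largest integer with $2^{1-l_*}m\ge\log^3m$, and put $n_l=\lceil2^{l-l_*}m\rceil$. Let $c^n(h)$ be the coefficient vector of the least squares fit of $h$, over all $m$ points, by the retained features of $x_1,\dots,x_n$. Starting from $f_0=0$, and using the features for $n=n_l$ at stage $l$, set*
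$$f_l=\sum_{\omega_i\le W_n}\Big[c^n_i(f_{l-1})+S_\tau\big(c_i^n(y-f_{l-1})\big)\Big]\psi_i,\qquad f_{\mathbf z}^{\rm it}=f_{l_*}.\tag{5}$$

Our general error bounds are given in Theorem 4.1. Here we state them for the unit ball $\mathcal B$ of the Besov space $B^s_{p,\infty}(X)$, where
$$1\le p<2,\qquad s<2k,\qquad s':=s-\tfrac1p+\tfrac12>0.$$
Define
$$J_{\rm lin}=\Big(\frac m{\sigma^2}\Big)^{\frac1{2s'+1}},\qquad J_{\rm emp}=\Big(\frac m{\sigma^p}\Big)^{\frac1{sp+1}},\qquad J_{\rm opt}=\Big(\frac m{\sigma^2}\Big)^{\frac1{2s+1}},\tag{6}$$
$$J_*=\min\{J_{\rm lin},J_{\rm emp}\},\qquad R(J)=\frac{\sigma^2J}m+m^{-2s'}.\tag{7}$$
We write $u\lesssim v$ if $u\le C(\log m)^Cv$ for all $m\ge m_0$, with $C$ and $m_0$ depending only on $K,q,s,p$.

**Theorem 1.3.** *If $f_\rho\in\mathcal B$ and $\tau_i=\tau$, then*
$$\mathbb E\|f_{\mathbf z}-f_\rho\|_\rho^2\lesssim R(J_*),$$
*and the expected number of nonzero coefficients is $\lesssim J_*$. If $sp\ge k(2-p)$, the same holds for the thresholds of [13] with $\gamma=2\tau J_*^{-k}$.*

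The next theorem shows that this rate is exact and provides the benchmarks.

**Theorem 1.4.** *Let $q\equiv1$, and let the noise be $N(0,\sigma^2)$, independent of $x$. Call $\sup_{f_\rho\in\mathcal B}\mathbb E\|\hat f-f_\rho\|_\rho^2$ the risk of $\hat f$. There is a constant $c>0$ such that the following hold for large $m$.*

*(a) Every estimator has risk at least $cR(J_{\rm opt})$.*

*(b) Every estimator that is linear in $(y_j)$ has risk at least $cR(J_{\rm lin})$. For the $L^2$-normalized Mercer eigenfunctions $e_j$, the ideal thresholding risk satisfies*
$$\sup_{f\in\mathcal B}\sum_j\min\{\langle f,e_j\rangle_\rho^2,\ \sigma^2/m\}\ge c\,\sigma^2J_{\rm lin}/m.$$

*(c) Every estimator $\sum_{\omega_i\le W_m}T_i(\langle y,\psi_i\rangle_{\mu_m})\psi_i$ with odd functions $T_i$ has risk $\gtrsim R(J_*)$. This holds even if the $T_i$ depend on the inputs and on $f_\rho$.*

So no choice of filter or thresholds on the retained features improves Theorem 1.3 by more than logarithms. Iteration does.

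**Theorem 1.5.** *If $f_\rho\in\mathcal B$, then*
$$\mathbb E\|f^{\rm it}_{\mathbf z}-f_\rho\|_\rho^2\lesssim R(J_{\rm opt}).$$
*The expected number of nonzero values of $S_\tau$, over all stages, is $\lesssim J_{\rm opt}$.*

Algorithm (5) uses only kernel values, the outputs and $\sigma$. In particular it does not depend on $s$, $p$ or $q$.

**Remark 1.6.** Put $v=m^{1/p-s}/\sigma^2$. Then $J_{\rm lin}=\sqrt m\,v^{1/(2s'+1)}$ and $J_{\rm emp}=\sqrt m\,v^{1/(2s+2/p)}$. Hence $J_*=J_{\rm lin}\le\sqrt m$ if $v\le1$, while $\sqrt m<J_*=J_{\rm emp}<J_{\rm lin}$ if $v>1$. For fixed $\sigma$, one thresholding step gains a power of $m$ exactly when $s<1/p$.

Here are some rates for $p=1$. The first class contains a multiple of $|x|^{-1/3}$, and the case $s=1$ covers functions of bounded variation.

| $s$ | $\sigma$ | Linear methods and Mercer oracle (lower bound) | Algorithm (4) | Algorithm (5), minimax |
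|---|---|---|---|---|
| $2/3$ | $1$ | $m^{-1/4}$ | $m^{-1/3}$ | $m^{-1/3}$ |
| $4/5$ | $1$ | $m^{-3/8}$ | $m^{-4/9}$ | $m^{-3/5}$ |
| $1$ | $1$ | $m^{-1/2}$ | $m^{-1/2}$ | $m^{-2/3}$ |
| $1$ | $m^{-1/4}$ | $m^{-3/4}$ | $m^{-7/8}$ | $m^{-1}$ |

Parts (a) and (b) of Theorem 1.4 are standard in substance [8, 10, 25]. We include their short proofs.

**Remark 1.7.** The gain comes from the inequality
$$\sup_{x\in X}\sum_{\omega_i\le W_n}|\psi_i(x)|\le C\sqrt n\,(\log m)^{3/2},\tag{8}$$
which holds with high probability. For trigonometric functions the same sum has order $W_n$, which is nearly $n$. Thus a function concentrated in space is sparse in the empirical features.

We derive (8) from Anderson localization, a known phenomenon. Its length scale $n/\omega^2$ is familiar from disordered harmonic chains [1, 3, 18], and it was found for distance matrices by physical arguments in [5]. We need operators of order $2k$, a nonuniform density and all retained frequencies at once, so we give a complete proof. It borrows the weak disorder expansion of [19], the removal of hyperbolic directions from [21], and the use of large deviations and independent boxes as in [15, 17]. To our knowledge, (8) and Theorems 1.3, 1.4(c) and 1.5 are new. The argument is one-dimensional, and we make no claim for higher dimensions or noninteger $k$.

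Section 2 splits the error into a thresholding error and an approximation error. Section 3 proves (8) and bounds both terms. Section 4 gives the general bounds and proves the three theorems.

## 2 Error Decomposition

Fix a constant $A\ge2k+7$, on which the constants $C,c>0$ may depend. Throughout, $m$ is large, $\delta=1/\log m$ and $\log^3m\le n\le m$. For fixed $n$ we write $W=W_n$ and $V=\operatorname{span}\{\psi_i:\omega_i\le W\}$. By (3),
$$\langle h,\psi_i\rangle_{\mu_n}=\omega_i^{-2k}\langle h,\psi_i\rangle_K,\qquad h\in\mathcal H_K.\tag{9}$$

### 2.1 Sampling inequalities

Apply Bernstein's inequality to the arcs with endpoints in $m^{-1}\mathbb Z$, and enclose a general arc between two of these. With probability at least $1-m^{-A}$, for all $n$ and all arcs $I$,
$$|\mu_n(I)-\rho_X(I)|\le C\Big(\sqrt{|I|\log m/n}+\log m/n\Big).\tag{10}$$
For fixed $n$, the same holds if $n\mu_n$ is a Poisson process of intensity $nq$. The right side is $O(\delta/\omega)$ when $|I|=O(1/\omega)$ and $1\le\omega\le W$.

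For $\omega\ge1$ let $[h]_\omega^2=\sum_{l=0}^k\omega^{-2l}\|h^{(l)}\|_{L^2}^2$. Fourier expansion gives
$$[h]_\omega^2\asymp\|h\|_\rho^2+\omega^{-2k}\|h\|_K^2,\qquad\|h\|_\infty^2\le C\omega[h]_\omega^2.\tag{11}$$

**Lemma 2.1.** *Suppose that (10) holds and $1\le\omega\le W$.*

*(a) For $h\in\mathcal H_K$ we have $\big|\|h\|_{\mu_n}^2-\|h\|_\rho^2\big|\le C\delta[h]_\omega^2$ and $[h]_\omega^2\asymp\|h\|_{\mu_n}^2+\omega^{-2k}\|h\|_K^2$.*

*(b) We have $\sum_{\omega_i\le\omega}\psi_i(x)^2\le C\omega$ for all $x$, and $\#\{i:\omega_i\le\omega\}\le C\omega$.*

*(c) If $h=\sum c_i\psi_i\in V$, then $\|h\|_\rho$ and $\|h\|_{\mu_m}$ both equal $(1+O(\delta))|c|$.*

*Proof.* Cut $X$ into $\lceil\omega\rceil$ equal arcs $I$. Integration by parts and (10) give
$$\Big|\int_Ih^2\,d(\mu_n-\rho_X)\Big|\le\frac{C\delta}\omega\Big(\sup_Ih^2+\int_I|(h^2)'|\Big)\le C\delta\int_I\big(h^2+\omega^{-1}|hh'|\big).$$
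Summing and using (11) proves (a).

If $h=\sum_{\omega_i\le\omega}c_i\psi_i$, then $\|h\|_{\mu_n}=|c|$ and $\omega^{-k}\|h\|_K\le|c|$. So $[h]_\omega\le C|c|$ and $h(x)^2\le C\omega|c|^2$. This gives the first bound in (b), and integration against $\mu_n$ gives the second. For (c), apply (a) with $\omega=W$ to both $\mu_n$ and $\mu_m$. □

### 2.2 Decomposition for error and sparsity

Let $P_nh=\sum_ic_i^n(h)\psi_i$ be the least squares fit. By Lemma 2.1(c), the matrix $G=(\langle\psi_i,\psi_j\rangle_{\mu_m})$ of the retained features is $I+O(\delta)$ in operator norm, and $|c^n(h)|\le(1+C\delta)\|h\|_{\mu_m}$.

Given the inputs $\mathbf x$, each coordinate of $\xi=c^n(y-f_\rho)$ is sub-Gaussian with variance parameter $\sigma^2(G^{-1})_{ii}/m\le2\sigma^2/m$. Hence
$$\mathbb P(|\xi_i|>\tau/2)\le2/m,\qquad\mathbb E(|\xi_i|-\tau)_+^2\le8\sigma^2m^{-5}.$$
We also have
$$|S_t(b+\xi)-b|\le\min\{|b|,2t\}+(|\xi|-t)_+.\tag{12}$$
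Indeed, if $|\xi|\le t$, then $S_t(b+\xi)$ lies between $0$ and $b$ and within $2t$ of $b$. The general case follows because $S_t$ is 1-Lipschitz.

Put $\mathcal E(b)=\sum_i\min\{b_i^2,\tau^2\}$. The *thresholding error* of algorithm (4) with $\tau_i=\tau$ is $\mathcal I=\mathcal E(c^m(f_\rho))$. That of algorithm (5) is
$$\mathcal I=\sum_{l=1}^{l_*}\mathcal E(d^l),\qquad d^l=c^{n_l}(f_\rho-P_{n_{l-1}}f_\rho),\qquad P_{n_0}:=0.$$

**Proposition 2.2.** *If (10) holds, the output $\hat f$ of either algorithm satisfies*
$$\mathbb E\big[\|\hat f-f_\rho\|_\rho^2\,\big|\,\mathbf x\big]\lesssim\mathcal I+\sigma^2/m+\|f_\rho-P_mf_\rho\|_\rho^2.$$
*The conditional expectation of the number of nonzero thresholded values is $\lesssim1+\mathcal I/\tau^2$.*

*Proof.* Algorithm (4) is the case of a single stage, so consider (5). Let $r_l=P_{n_l}f_\rho-f_l$, with $r_0=0$. The coefficient vector of $r_l$ is $b-S_\tau(b+\xi)$, where $b=d^l+c^{n_l}(r_{l-1})$. By (12),
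$$\|r_l\|_{\mu_m}\le(1+C\delta)\Big(\|r_{l-1}\|_{\mu_m}+2\mathcal E(d^l)^{1/2}+\Big[\sum_i(|\xi_i|-\tau)_+^2\Big]^{1/2}\Big).$$
Since $l_*\le2\log m$, we have $(1+C\delta)^{l_*}\le C$. Therefore $\mathbb E[\|r_l\|_{\mu_m}^2|\mathbf x]\lesssim\mathcal I+\sigma^2/m$ for every $l$. Lemma 2.1(c), applied to $r_{l_*}$, gives the error bound.

A nonzero thresholded value requires $|b_i|>\tau/2$ or $|\xi_i|>\tau/2$. The number of indices of the first kind is at most $4\mathcal E(b)/\tau^2\le C(\mathcal E(d^l)+\|r_{l-1}\|_{\mu_m}^2)/\tau^2$. The expected number of the second kind is at most 2 per stage. □

## 3 Analysis of the Thresholding Error

By (9), the feature $u=\psi_i$ solves
$$\mathcal Au=\omega^{2k}u\,\mu_n\tag{13}$$
with $\omega=\omega_i$. Thus $\mathcal Au=0$ between sample points. At a sample point, only the last entry of the jet $\mathbf u=(u,u',\dots,u^{(2k-1)})$ jumps, and it does so by $(-1)^k\omega^{2k}u/n$. We take jets to be right-continuous.

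### 3.1 Analysis at a fixed frequency

**Lemma 3.1.** *For every $A'>0$ there is $B\ge1$ with the following property. Let $n\mu_n$ be a Poisson process of intensity $nq$. Suppose that $J\le W$ and $L:=Bn\log m/J^2\le1/8$. Fix $\omega\in[J/2,J]$ and $x_0\in X$. With probability at least $1-m^{-A'}$, every nonzero solution of (13) on $[x_0-L,x_0+L]$ satisfies*
$$|\mathbf u(x_0)|^2<m^{-A'}\int_{x_0-L}^{x_0+L}|\mathbf u|^2dx.\tag{14}$$

*Proof.* The assumptions imply $1/\omega\le\delta$. We work on the event (10), with exponent $A'+1$. The constants below do not depend on $B$.

**Step 1: normal form.** Let $r=q^{1/(2k)}$ and $\zeta_j=\mathrm ie^{\mathrm i\pi j/k}$ for $0\le j<2k$, so that $\zeta_j^{2k}=(-1)^k$. Set
$$Z_j=\frac1{2k}\sum_{l=0}^{2k-1}(\omega r\zeta_j)^{-l}u^{(l)},\qquad t=\omega\int_{x_0-L}^xr\in[0,T].$$
Then $u^{(l)}=\sum_j(\omega r\zeta_j)^lZ_j$. In particular $u=\ell(Z):=\sum_jZ_j$. Differentiating and using (13) gives
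$$dZ=\Lambda Z\,dt+\zeta\,\ell(Z)\,dN+\Delta(t)Z\,dt.\tag{15}$$
Here $\zeta=(\zeta_j)$ and $\Lambda=\operatorname{diag}(\zeta_j)$. The matrix $\Delta=O(1/\omega)$ comes from $r'$ and the lower order terms of $\mathcal A$. With $t_j$ the times of the points,
$$N(t)=\sum_{t_j\le t}\eta(t_j)-\frac t{2k},\qquad\eta=\frac{\omega r}{2kqn}=O(\delta^3).$$
The times $t_j$ have intensity $1/(2k\eta)$, so $N$ is a martingale.

Since $dN=\frac{\omega r}{2kq}\,d(\mu_n-\rho_X)$, inequality (10) shows that the increments of $N$ within a unit interval are $O(\delta)$. Its total variation there is $O(1)$. By Gronwall's inequality, the size and total variation of $Z$ on such an interval are at most $C$ times its initial size. Also $\ell(Z)=u$ is continuous. Variation of constants and integration by parts therefore show that the propagator of (15) satisfies
$$\Phi(t,t')=e^{(t-t')\Lambda}+O(\delta),\qquad|t-t'|\le2\pi.\tag{16}$$

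**Step 2: the hyperbolic directions.** Real solutions correspond to vectors with $Z_{k-j}=\overline{Z_j}$, indices being taken modulo $2k$. Split this real space as $\mathcal U\oplus\mathcal C\oplus\mathcal S$, according as $\operatorname{Re}\zeta_j$ is positive, zero or negative. Identify $\mathcal C$ with $\mathbb C$ through $Z_0$. For $k=1$ the other two spaces are trivial.

Group these spaces into two blocks. Suppose that $e^\Lambda$ multiplies norms by at least $\alpha_1$ on the first block and by at most $\alpha_2<\alpha_1$ on the second. If the ratio of the second component of a vector to the first is at most $\vartheta\le1$, then by (16) it is at most $(\alpha_2\vartheta+C\delta)/(\alpha_1-C\delta)$ one unit of time later. This is at most $\vartheta$ when $\vartheta$ is a large multiple of $\delta$. Meanwhile the first component is multiplied by at least $\alpha_1-C\delta$.

Apply this with first block $\mathcal U$, then $\mathcal U\oplus\mathcal C$, and then backwards from $T$ with first block $\mathcal S$. We obtain the following.

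(i) The space $\Phi(t,0)\mathcal U$ is the range of a linear map $F_t$ on $\mathcal U$ with $(F_tv)_{\mathcal U}=v$ and $F_tv=v+O(\delta)|v|$. Its vectors grow by a factor of at least $ce^{ch}$ in time $h$.

(ii) Every $v\in\Phi(t,0)(\mathcal U\oplus\mathcal C)$ satisfies $|v_{\mathcal S}|\le C\delta|v|$.

(iii) Every $v\in\mathcal S$ is the $\mathcal S$-component at time 0 of a solution bounded by $Ce^{-ct}|v|$ on $[0,T]$.

**Step 3: reduction to two dimensions.** Let $Q_tv=v-F_tv_{\mathcal U}$ be the projection onto $\mathcal C\oplus\mathcal S$ along $\Phi(t,0)\mathcal U$. For $z_0\in\mathcal C$, put $Y(t)=Q_t\Phi(t,0)z_0$, and denote its $\mathcal C$-component by $z(t)=M(t)z_0$. By (ii), the real $2\times2$ matrix $M(t)$ is invertible, and $\ell(Y)=\ell_t(z)$ for a real linear functional $\ell_t(z)=2\operatorname{Re}z+O(\delta)|z|$.

Between points, applying $Q_t$ to (15) gives
$$Y'=\Lambda Y-\ell(Y)Q_t\zeta/(2k)+Q_t\Delta Y.$$
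At a point, solutions are multiplied by $I+\eta\zeta\ell$. Using left limits, put $\alpha_t=\ell(F_t\zeta_{\mathcal U})$ and $b=\eta\ell(Y)/(1+\eta\alpha_t)$. Then $\eta\ell(Y-bF_t\zeta_{\mathcal U})=b$, so
$$(I+\eta\zeta\ell)(Y-bF_t\zeta_{\mathcal U})=Y+bQ_t\zeta.$$
The right side has no $\mathcal U$-component, and hence is the new value of $Y$. Let $\beta_t$ be the $\mathcal C$-component of $Q_t\zeta$. Between points and at points, respectively, we get
$$z'=\mathrm iz-\frac{\beta_t\ell_t(z)}{2k}+O(|z|/\omega),\qquad z_+=z+\frac{\eta\beta_t\ell_t(z)}{1+\eta\alpha_t}.\tag{17}$$
By (i), $\beta_t=\mathrm i+O(\delta)$ and $\alpha_t=\alpha+O(\delta)$, where $\alpha=\ell(\zeta_{\mathcal U})$ is a real constant.

**Step 4: growth.** Let $\theta=\arg z$ and $w=\beta_t\ell_t(z)/z=\mathrm i(1+e^{-2\mathrm i\theta})+O(\delta)$. A jump of $\log|z|$ equals
$$\eta\operatorname{Re}w-\eta^2\big(\alpha_t\operatorname{Re}w+\tfrac12\operatorname{Re}w^2\big)+O(\eta^3)=\eta\operatorname{Re}w+\eta^2\big(\Theta(\theta)+O(\delta)\big),$$
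where
$$\Theta(\theta)=\tfrac12+\cos2\theta+\tfrac12\cos4\theta-\alpha\sin2\theta.$$
Between points, $(\log|z|)'=-\operatorname{Re}w/(2k)+O(1/\omega)$.

Consider an interval $[t',t'+2\pi]$. Since $Y(t)=Q_t\Phi(t,t')Y(t')$, estimate (16) gives $\theta(t)=\theta(t')+t-t'+O(\delta)$ there. The function $\eta$ is constant there up to a factor $1+O(\delta)$. For $g$ bounded in $C^1$, the increment bound on $N$ gives $\sum_j\eta(t_j)g(t_j)=\frac1{2k}\int g\,dt+O(\delta)$. As $\Theta$ has mean $1/2$, the second order terms on this interval sum to $(1+O(\delta))\frac1{4k}\int\eta\,dt$.

Put $\Gamma(t',t'')=\frac1{4k}\int_{t'}^{t''}\eta\,dt$. Since $T=O(\omega)$, summation yields
$$\log\frac{|z(t'')|}{|z(t')|}=(1+O(\delta))\Gamma(t',t'')+\int_{t'}^{t''}\operatorname{Re}w\,dN+O(1).\tag{18}$$
The rank one map $z\mapsto\beta_t\ell_t(z)$ has trace $\ell_t(\beta_t)=O(\delta)$. So (17) also yields
$$\log\det M(t')=\int_0^{t'}\ell_t(\beta_t)\,dN+O(\delta)\Gamma(0,t')+O(1).\tag{19}$$

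Let $t_*$ be the time of $x_0$. Put $\Gamma_1=\Gamma(0,t_*)$, $\Gamma_2=\Gamma(t_*,T)$ and $\Gamma_0=\min\{\Gamma_1,\Gamma_2\}$. All three are comparable to $\omega^2L/n\asymp B\log m$.

The integrands in (18) and (19) are left limits of adapted processes. Set them to zero after the first failure of the increment bound on $N$. They are then predictable and bounded. For such an integrand $H$ and $|b|\le1$, the process $\exp(b\int H\,dN-Cb^2\int\eta\,dt)$ is a supermartingale, because $e^{bH\eta}-1-bH\eta=O(b^2\eta^2)$. Hence each integral exceeds $\Gamma_0/20$ in absolute value with probability at most $2e^{-c\Gamma_0}$.

Apply this to $v(t)=M(t)1$, to the two trajectories equal to $1$ and $\mathrm i$ at $t_*$, and to the determinant. Put $\varepsilon=\Gamma_0/10$. Outside an event of probability $Ce^{-c\Gamma_0}$,
$$\big|\log|v(t_*)|-\Gamma_1\big|\le\varepsilon,\qquad|v(T)|\ge e^{\Gamma_1+\Gamma_2-\varepsilon},$$
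$$\det M(t_*)\le e^\varepsilon,\qquad\|M(T)M(t_*)^{-1}\|\le e^{\Gamma_2+\varepsilon}.$$

**Step 5: conclusion.** Let $z(t)=M(t)z_0$ with $|z(0)|,|z(T)|\le1$. Write $z(t_*)=bv(t_*)+z^\perp$, with $b$ real and $z^\perp\perp v(t_*)$. The determinant bound gives $|z^\perp|\le e^{-\Gamma_1+2\varepsilon}$. Propagating to $T$ gives $|bv(T)|\le1+e^{\Gamma_2-\Gamma_1+3\varepsilon}$. Therefore
$$|z(t_*)|\le e^{-\Gamma_2+2\varepsilon}+2e^{-\Gamma_1+5\varepsilon}\le3e^{-\Gamma_0/2}.$$

Now let $Z$ solve (15) with $\sup|Z|=1$. Subtract a solution from (iii) to obtain $\tilde Z$ with $\tilde Z(0)\in\mathcal U\oplus\mathcal C$ and $|\tilde Z|\le C$. The last estimate applies to $Y(t)=Q_t\tilde Z(t)$ and gives $|Y(t_*)|\le Ce^{-\Gamma_0/2}$.

The difference $\tilde Z(t_*)-Y(t_*)$ lies in $\Phi(t_*,0)\mathcal U$. Propagate it for time $h=\Gamma_0/4\le T-t_*$. Since $\|\Phi(t_*+h,t_*)\|\le Ce^{2h}$, the result has norm at most $C$. By (i), the difference itself has norm at most $Ce^{-c\Gamma_0}$. The subtracted solution obeys the same bound at $t_*\ge\Gamma_0$. Thus
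$$|Z(t_*)|\le Cm^{-cB}\sup|Z|.$$
Finally, $|\mathbf u(x_0)|\le Cm^{2k}|Z(t_*)|$, and (16) gives $\sup|Z|^2\le C\int|Z|^2dt\le Cm\int|\mathbf u|^2dx$. A large $B$ proves the lemma. □

### 3.2 Analysis for sparsity

We return to the independent sample.

**Proposition 3.2.** *There is an event $\Omega$, depending only on $\mathbf x$ and of probability at least $1-2m^{-A}$, on which (10) and the following hold. For every $n$, each retained feature has a center $\bar x_i$ such that*
$$|\psi_i(x)|\le m^{-A}\quad\text{whenever}\quad|x-\bar x_i|\ge Cn\log m/\omega_i^2.\tag{20}$$

*Proof.* Fix $n$ and a band $[J/2,J]$ with $J=2^{-l}W$. Take $L$ from Lemma 3.1, with $A'$ large. If $L>1/8$, then (20) is vacuous in this band for $C$ large. Otherwise consider first the Poisson process.

For $x_0\in m^{-1}\mathbb Z/\mathbb Z$, let $\Sigma(x_0)$ be the set of $E=\omega^{2k}$, with $\omega\in[J/2,J]$, for which some nonzero solution violates (14). Let $\nu$ be the number of points in the box $[x_0-L,x_0+L]$. The jump matrices of (13) and their inverses are affine in $E$. So the integral in (14) is a quadratic form $\mathsf Q(E)$ in $\mathbf u(x_0)$, whose entries are polynomials of degree at most $2\nu$.

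The polynomial $\det(\mathsf Q(E)-m^{A'}I)$ is nonzero at $E=0$, since $\|\mathsf Q(0)\|\le C$. Hence $\Sigma(x_0)$ is compact and has at most $4k\nu+2$ boundary points. If two such sets meet, the least common point is a boundary point of one of them. Disjoint boxes are independent. By Lemma 3.1, their sets therefore meet with probability at most $2(4kn+2)m^{-A'}$.

Take a union bound over pairs of boxes and over bands. Then condition on the total number of points being $n$, which costs a factor $C\sqrt n$, and take a union bound over $n$. For large $A'$, with probability at least $1-m^{-A}$ the sets of disjoint boxes never meet. Let $\Omega$ be the intersection of this event with (10).

On $\Omega$, choose $\bar x_i$ to be a grid point with $\omega_i^{2k}\in\Sigma(\bar x_i)$, or any point if there is none. If $|x-\bar x_i|\ge3L$, then (14) applies at the grid point $x_0$ nearest to $x$. The jet of $\psi_i=\omega_i^{2k}L_K^n\psi_i$ is bounded by $Cm^{2k}$. Estimate (16) used only (10), so it gives
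$$|\psi_i(x)|\le C|\mathbf u(x_0)|\le Cm^{2k-A'/2}\le m^{-A}.\qquad\square$$

**Theorem 3.3.** *On $\Omega$, inequality (8) holds. Moreover, if $\nu$ is $\mu_n$ or Lebesgue measure and $1\le p\le2$, then*
$$\sum_{\omega_i\le W}\Big|\int h\psi_i\,d\nu\Big|^p\le C(n\log^3m)^{1-p/2}\int|h|^pd\nu.\tag{21}$$

*Proof.* Fix $x$ and a band $J/2<\omega_i\le J$, where $J=2^{-l}W\ge1$. Let $L=Cn\log m/J^2$ bound the radii in (20) for this band. Let $F$ be the set of its indices with $|x-\bar x_i|\le L$.

By (20) and Lemma 2.1(c), each $i\in F$ satisfies $\int_{|t-x|\le2L}\psi_i^2\,dt\ge c$. Summing and using Lemma 2.1(b) gives $|F|\le CJL$. Hence
$$\sum_{i\in F}|\psi_i(x)|\le(CJ|F|)^{1/2}\le C\sqrt{n\log m}.$$
The other features of the band contribute at most $m^{1-A}$. There are $O(\log m)$ bands, and the features with $\omega_i\le1$ contribute $O(1)$. This proves (8), and with it (21) for $p=1$.

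For $p=2$, (21) follows by duality from orthonormality and Lemma 2.1(c). The Riesz–Thorin theorem gives the remaining cases. □

### 3.3 Analysis of the least squares fits

We measure regularity by the $K$-functional
$$\mathcal D_p(\omega)=\inf_{g\in C^\infty(X)}\big\{\|f_\rho-g\|_{L^p}+\omega^{-2k}\|\mathcal Ag\|_{L^p}\big\}.$$

**Proposition 3.4.** *Let $1\le p\le2$. For $\nu=\mu_m$ and for $\nu=\rho_X$,*
$$\mathbb E\big[1_\Omega\|f_\rho-P_nf_\rho\|_{L^p(\nu)}^p\big]\lesssim\mathcal D_p(W_n)^p.\tag{22}$$
*On $\Omega$, every function $h$ satisfies*
$$\sum_i|c_i^n(h)|^p\lesssim n^{1-p/2}\|h\|_{L^p(\mu_m)}^p.\tag{23}$$

*Proof.* Work on $\Omega$ and put $\lambda=W^{-2k}$. Let $\Pi$ be the orthogonal projection of $\mathcal H_K$ onto $V$. We use three symmetric kernels, with sums over the retained features:
$$K^\perp(x,t)=(K_t-\Pi K_t)(x),\qquad\Psi(x,t)=\sum_i\psi_i(x)\psi_i(t),\qquad P(x,t)=\sum_{i,j}(G^{-1})_{ij}\psi_i(x)\psi_j(t).$$
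Then $P_nh=\int P(\cdot,t)h(t)\,d\mu_m(t)$, and $g-\Pi g=\int K^\perp(\cdot,t)\mathcal Ag(t)\,dt$ for smooth $g$.

Lemma 2.1 gives $|\Psi|,|P|\le CW$. For $h\perp V$ we have $\|h\|_{\mu_n}^2\le\lambda\|h\|_K^2$, so Lemma 2.1(a) and (11) give $\|h\|_\infty^2\le CW\lambda\|h\|_K^2$. Thus $|K^\perp|\le CW\lambda$. We show that all three kernels are negligible away from the diagonal.

**Step 1: the resolvent.** We use the weight method of Combes and Thomas [6]. Let $\mathcal R=3\lambda(L_K^n+3\lambda)^{-1}$. Then $v=\mathcal Rh$ satisfies
$$\langle v,g\rangle_{\mu_n}+3\lambda\langle v,g\rangle_K=3\lambda\langle h,g\rangle_K,\qquad g\in\mathcal H_K.$$
Fix $t$. By mollification, choose $\varphi$ with $|\varphi(x)-W|x-t||\le1$ and $|\varphi^{(l)}|\le CW^l$ for $1\le l\le k$. Let $w=e^{\vartheta\varphi}$, where $\vartheta>0$ is a small constant. Leibniz's rule gives
$$\lambda\big|\langle h,w^2v\rangle_K-\langle wh,wv\rangle_K\big|\le C\vartheta[wh]_W[wv]_W.$$
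Take $g=w^2v$ in the equation for $v$. By Lemma 2.1(a), its left side is at least $c[wv]_W^2$. Hence $[w\mathcal Rh]_W\le C[wh]_W$. For $h=K_t$ the right side equals $3\lambda w(t)^2v(t)$, so $[w\mathcal RK_t]_W\le C$ by (11). Iterating,
$$|\mathcal R^jK_t(x)|\le C^j\sqrt W\,e^{-\vartheta W|x-t|},\qquad j\ge1.$$

**Step 2: the kernels $K^\perp$ and $\Psi$.** Both have the form $\sum_iF(\lambda_i)\phi_i(x)\phi_i(t)$, with $F(u)=1_{u<\lambda}$ and $F(u)=u^{-1}1_{u\ge\lambda}$ respectively. Put $r=3\lambda/(u+3\lambda)$. For an odd integer $d$, approximate these two functions by
$$B_d(r)=\sum_{j>d/2}\binom djr^j(1-r)^{d-j}\qquad\text{and}\qquad\frac{1-B_d(r)}u=\frac{r(1-B_d(r))}{3\lambda(1-r)}.$$
These are polynomials in $r$ of degree at most $d$, without constant term. Their coefficients have absolute sum at most $3^d/\lambda$.

For $u\notin[\lambda,9\lambda]$ we have $4r(1-r)\le3/4$, so both approximation errors are at most $C\lambda^{-1}(3/4)^{d/2}$. Also $\sum_i|\phi_i(x)\phi_i(t)|\le C$. Take $d$ to be a large multiple of $\log m$, so that these eigenvalues contribute an error of at most $m^{-2k-6}$.

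The eigenvalues in $[\lambda,9\lambda]$ have $\omega_i\in[W/3,W]$. Each contributes an error of at most $|\psi_i(x)\psi_i(t)|$, which (20) controls when $|x-t|\ge Cn\log m/W^2$. Step 1 controls the kernels of the two polynomials when $|x-t|\ge C\log m/W$. Since $A\ge2k+7$, we conclude that
$$|K^\perp(x,t)|+|\Psi(x,t)|\le m^{-2k-5}\quad\text{for }|x-t|\ge L_0:=C\log^7m/n.$$

**Step 3: the kernel $P$.** Replace $G^{-1}$ by $\sum_{j<d'}(I-G)^j$ with $d'=\lceil\log m\rceil$. This changes $P$ by at most $CW(C\delta)^{d'}\le1$.

The kernel associated with $G^j$ is the composition of $j+1$ copies of $\Psi$ with respect to $\mu_m$. As an operator on $L^2(\mu_m)$, $\Psi$ has norm at most 2, and its part beyond distance $L_0$ has norm at most $m^{-7}$. Removing that part from every copy changes the whole sum by at most $CW^2d'6^{d'}m^{-7}\le1$. What remains vanishes beyond distance $d'L_0$. Hence $|P(x,t)|\le2$ for $|x-t|\ge C\log^8m/n$.

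**Step 4: conclusion.** Let $\nu$ be $\mu_n$, $\mu_m$ or Lebesgue measure. By (10), an arc of length $C\log^8m/n$ has $\nu$-measure $\lesssim1/W$. So
$$\sup_x\int|P(x,t)|\,d\nu(t)\lesssim1,\qquad\sup_x\int|K^\perp(x,t)|\,d\nu(t)\lesssim\lambda.$$
By Schur's test, $\|P_nh\|_{L^p(\nu)}\lesssim\|h\|_{L^p(\mu_m)}$ and $\|g-\Pi g\|_{L^p(\nu)}\lesssim\lambda\|\mathcal Ag\|_{L^p}$. Now (22) follows from
$$f_\rho-P_nf_\rho=(I-P_n)(f_\rho-g)+(I-P_n)(g-\Pi g)$$
and $\mathbb E\|f_\rho-g\|^p_{L^p(\mu_m)}\le C\|f_\rho-g\|_{L^p}^p$. Since $c_i^n(h)=\langle P_nh,\psi_i\rangle_{\mu_n}$, inequality (23) follows from (21). □

## 4 Proof of the Main Results

We begin with bounds that hold for every square integrable regression function.

**Theorem 4.1.** *Assume (2) and $f_\rho\in L^2$. For all $1\le p\le2$ and $J\ge1$, algorithm (4) with $\tau_i=\tau$ and algorithm (5) satisfy*
$$\mathbb E\big[1_\Omega\|f_{\mathbf z}-f_\rho\|_\rho^2\big]\lesssim\frac{\sigma^2J}m+\sigma^{2-p}\mathcal D_p(J)^p+\mathcal D_2(W_m)^2,\tag{24}$$
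$$\mathbb E\big[1_\Omega\|f^{\rm it}_{\mathbf z}-f_\rho\|_\rho^2\big]\lesssim\frac{\sigma^2J}m+\sup_{\omega\ge J}\Big(\frac{\sigma^2\omega}m\Big)^{1-p/2}\mathcal D_p(\omega)^p+\mathcal D_2(W_m)^2.\tag{25}$$
*In each case, the expected number of nonzero thresholded values on $\Omega$ is $\lesssim m/\sigma^2$ times the sum of the first two terms.*

*Proof.* By Proposition 2.2 and (22), it suffices to bound $\mathbb E[1_\Omega\mathcal I]$ by the first two terms. We use $\min\{b^2,\tau^2\}\le\tau^{2-p}|b|^p$.

For (4), let $b_i=\langle f_\rho,\psi_i\rangle_{\mu_m}$. By (9), for smooth $g$,
$$b_i=\int(f_\rho-g)\psi_i\,d\mu_m+\omega_i^{-2k}\int(\mathcal Ag)\psi_i\,dx.$$
Applying (21) to both integrals gives
$$\mathbb E\Big[1_\Omega\sum_{J<\omega_i\le W_m}|b_i|^p\Big]\lesssim m^{1-p/2}\mathcal D_p(J)^p.\tag{26}$$
At most $CJ$ indices have $\omega_i\le J$, and each contributes at most $\tau^2$. This proves (24).

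For (5), a stage with $l=1$ or $W_{n_{l-1}}<J$ has at most $CJ$ features, so $\mathcal E(d^l)\le CJ\tau^2$. At any other stage, (22) and (23) give
$$\mathbb E[1_\Omega\mathcal E(d^l)]\lesssim(n_l\tau^2)^{1-p/2}\mathcal D_p(W_{n_{l-1}})^p.$$
Since $n_l\lesssim W_{n_{l-1}}$ and there are $O(\log m)$ stages, (25) follows. □

*Proof of Theorems 1.3 and 1.5.* Every $f_\rho\in\mathcal B$ is a sum $\sum_{j\ge0}g_j$ of trigonometric polynomials of degree at most $2^j$, with $\|g_j\|_{L^p}\le C2^{-js}$ [7]. The Bernstein and Nikolskii inequalities give
$$\|\mathcal Ag_j\|_{L^r}\le C2^{2kj}\|g_j\|_{L^r},\qquad\|g_j\|_{L^r}\le C2^{j(1/p-1/r)}\|g_j\|_{L^p},\qquad r\ge p.$$
Taking partial sums for $g$, we obtain $\mathcal D_p(\omega)\le C\omega^{-s}$ and $\mathcal D_2(\omega)\le C\omega^{-s'}$. We also see that $\mathcal B$ is bounded in $L^r$ for some $r>2$.

Use (24) with exponent $p$ and $J=J_{\rm emp}$, and then with exponent 2 and $J=J_{\rm lin}$. In both cases the first two terms balance, which gives $R(J_*)$. In (25), the expression in the supremum is at most $C(\sigma^2/m)^{1-p/2}\omega^{-ps'}$, which decreases in $\omega$. The choice $J=J_{\rm opt}$ gives $R(J_{\rm opt})$. The sparsity bounds follow in the same way.

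Next consider the thresholds of [13], namely $\tau_i=\tau(\omega_i/J_*)^k$. By (12), the indices with $\omega_i\le J_*$ cost $\lesssim\sigma^2J_*/m$ in total. The others have $\tau_i\ge\tau$, so their noise terms and the number of survivors are bounded as before. It remains to bound $\sum_{\omega_i>J_*}\min\{b_i^2,4\tau_i^2\}$.

If $J_*=J_{\rm lin}$, use (26) with exponent 2. If $J_*=J_{\rm emp}$, then by (26) the band $2^lJ_*<\omega_i\le2^{l+1}J_*$ contributes
$$\lesssim\sigma^{2-p}J_*^{-sp}2^{l(k(2-p)-sp)}\le\sigma^2J_*/m.$$
There are $O(\log m)$ such bands.

Finally we treat $\Omega^c$. For all the algorithms, the final coefficient vector has norm at most $\|y\|_{\mu_m}+\tau\sqrt m$. So the output is bounded by $Cm^k(\|y\|_{\mu_m}+\tau\sqrt m)$. Since $\mathbb E\|y\|_{\mu_m}^r\le C$, Hölder's inequality bounds the contribution of $\Omega^c$ to the error by $Cm^{2k+1-A(1-2/r)}$. For $A$ large this is at most $m^{-2s'}$. Its contribution to the counts is $O(1)$. □

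The matching lower bound requires that the features are not more concentrated than (20) indicates. We use a relative perturbation argument in the manner of [14].

**Lemma 4.2.** *If $q\equiv1$ and $n=m$, then with probability at least $1-1/m$ all retained features satisfy*
$$\|\psi_i\|_\infty^2\le C(1+\omega_i^2/m)\log^4m.$$

*Proof.* Bounded frequencies are covered by Lemma 2.1(b). Fix a large $\omega\le W$ in $m^{-1}\mathbb Z$, and put
$$\lambda=\omega^{-2k},\qquad\epsilon=\frac1\omega+\frac{\omega\log^3m}m,\qquad\mathcal T=|L_K-\lambda|+\epsilon\lambda.$$
Here $L_K=\mathbb EL_K^m$ has eigenvalues $1/a(2\pi j)$. For every $x$,
$$U:=\|\mathcal T^{-1/2}K_x\|_K^2=\sum_{j\in\mathbb Z}\frac1{|1-\lambda a(2\pi j)|+\epsilon\lambda a(2\pi j)}\le C\omega\log m.$$
Indeed, the terms with $\lambda a(2\pi j)\notin[1/2,2]$ sum to $O(\omega)$. For the others, consecutive values of $\lambda a(2\pi j)$ differ by at least $c/\omega$, and $\epsilon\ge1/\omega$.

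We use the following inequality [23, Theorem 7.7.1]. Let $X_j$ be independent, centered, symmetric matrices with $\|X_j\|\le U$ and $\sum\mathbb EX_j^2\preceq\mathsf V$. Then for $t\ge\|\mathsf V\|^{1/2}+U/3$,
$$\mathbb P\Big(\Big\|\sum X_j\Big\|\ge t\Big)\le\frac{8\operatorname{tr}\mathsf V}{\|\mathsf V\|}\exp\Big(-\frac{t^2/2}{\|\mathsf V\|+Ut/3}\Big).$$
Apply it to finite Fourier sections of the centered operators $(\mathcal T^{-1/2}K_{x_j})^{\otimes2}$, with $\mathsf V=mU\mathcal T^{-1}L_K$, and pass to the limit. The operator $\mathcal T^{-1}L_K$ has trace $U$ and norm between $c$ and $C/\epsilon$. So with probability at least $1-1/m$, for all grid values $\omega$,
$$\|\mathcal T^{-1/2}(L_K^m-L_K)\mathcal T^{-1/2}\|\le C\Big(\sqrt{\frac{U\log m}{\epsilon m}}+\frac{U\log m}m\Big)\le\frac12.$$

Given $i$, choose $\omega$ within $1/m$ of $\omega_i$, so that $|\lambda_i-\lambda|\le\epsilon\lambda$. Take the inner product of
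$$(L_K-\lambda)\phi_i=(L_K-L_K^m)\phi_i+(\lambda_i-\lambda)\phi_i$$
with $\operatorname{sign}(L_K-\lambda)\phi_i$. This gives $\|\mathcal T^{1/2}\phi_i\|_K^2\le\frac12\|\mathcal T^{1/2}\phi_i\|_K^2+2\epsilon\lambda$. Hence $\phi_i(x)^2\le4\epsilon\lambda U$, and $\psi_i(x)^2\le C\epsilon U$. □

*Proof of Theorem 1.4.* Fix a smooth nonzero function $\chi$ supported in $(0,1)$. For integers $1\le\nu\le J$ and signs $\varepsilon_l$, let
$$f=h\sum_{l=0}^{\nu-1}\varepsilon_l\,\chi\big(J(x-l/\nu)\big),\qquad0<h\le h_0:=c_0J^{-s}(J/\nu)^{1/p}.\tag{27}$$
The supports are disjoint, so $\|f\|_\rho^2\asymp h^2\nu/J$ and $[f]_J\le C\|f\|_\rho$. By the definition through moduli of smoothness, the Besov norm of $f$ is at most $C(J^s\|f\|_{L^p}+J^{s-2k}\|f^{(2k)}\|_{L^p})$. Hence $f\in\mathcal B$ for small $c_0$.

(a) Take $\nu=1$, $J=m$ and $h=h_0$. With probability at least $1/4$ the sample misses the support, and then $f$ and $-f$ give the same data. So the risk is at least $cm^{-2s'}$.

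Next take $\nu=J=\lceil J_{\rm opt}\rceil$ and $h=h_0$. Each bump has squared norm $\asymp\sigma^2/m$, so changing one sign gives a bounded Kullback–Leibler divergence. Assouad's lemma gives risk at least $c\sigma^2J/m$.

(b) Take $J=\lceil J_{\rm lin}\rceil$, $\nu=1$ and $h=h_0$. Let $g_1,\dots,g_J$ be disjoint translates of $f$. Their common norm $\varrho$ satisfies $\varrho^2\asymp\sigma^2J/m$.

For a linear estimator we have $\langle\hat f,g_l/\varrho\rangle_\rho=w_l\cdot y$, with $w_l\in\mathbb R^m$ depending on $\mathbf x$. Its conditional error at $g_l$ is at least $(\varrho-w_l\cdot g_l(\mathbf x))^2+\sigma^2\sum_{l'}|w_{l'}|^2$. Averaging over $l$ and minimizing over each $w_l$ gives the lower bound
$$\frac1J\sum_l\frac{\varrho^2J\sigma^2}{J\sigma^2+|g_l(\mathbf x)|^2}.$$
Since $\mathbb E|g_l(\mathbf x)|^2=m\varrho^2$, Jensen's inequality shows that its expectation is at least $c\varrho^2$. Together with (a), this proves the first claim.

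The Mercer eigenfunctions are bounded by $\sqrt2$. So $\langle f,e_j\rangle_\rho^2\le2\varrho^2/J\le C\sigma^2/m$ for every $j$, and Parseval's identity proves the second claim.

(c) If $J_*>W_m/\log m$, then $\sigma^2J_*/m\le J_*^{-2s'}\lesssim m^{-2s'}$. In this case take the first function used in (a). When the sample misses its support, $\hat f$ has a symmetric conditional law, because the $T_i$ are odd. The conditional error is then at least $\|f\|_\rho^2\asymp m^{-2s'}$, as required.

Otherwise take $J=\lceil J_*\rceil$, $\nu=\lceil J^2/m\rceil$, $h=h_0/\log^3m$, and independent uniform signs. In both cases of Remark 1.6 we have $h_0^2\nu/J^2\asymp\sigma^2/m$. Hence $\|f\|_\rho^2\gtrsim\sigma^2J/m$. Fix $\mathbf x$ in $\Omega$ and in the event of Lemma 4.2, and put $b_i=\langle f,\psi_i\rangle_{\mu_m}$. By Lemma 2.1(a), for a large constant $C_1$,
$$\sum_{\omega_i\le C_1J}b_i^2\ge\|f\|_{\mu_m}^2-(C_1J)^{-2k}\|f\|_K^2\ge\tfrac14\|f\|_\rho^2.\tag{28}$$

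We show that each of these coefficients is typically below the noise. Let $\omega_i\le C_1J$ and $\ell_i=\min\{1,m/\omega_i^2\}$, so that $1/\ell_i\le C\nu$. By (20), $|\psi_i|\le m^{-A}$ on all but $C\nu\ell_i\log m$ of the bumps. Each support has $\mu_m$-measure at most $C/J$. Lemma 4.2 therefore gives
$$\mathbb E_\varepsilon b_i^2\le\frac{Ch^2}{J^2}\Big(\nu\ell_i\log m\cdot\frac{\log^4m}{\ell_i}+\nu m^{-2A}\Big)\le\frac{C\sigma^2}{m\log m}.$$
A Rademacher sum satisfies $\mathbb E_\varepsilon b_i^4\le3(\mathbb E_\varepsilon b_i^2)^2$. It follows that
$$\mathbb E_\varepsilon\big[b_i^2\,1\{b_i^2\le\sigma^2/m\}\big]\ge\mathbb E_\varepsilon b_i^2-\frac m{\sigma^2}\mathbb E_\varepsilon b_i^4\ge\tfrac12\mathbb E_\varepsilon b_i^2.$$

Given $\mathbf x$ and the signs, $\langle y,\psi_i\rangle_{\mu_m}$ has law $N(b_i,\sigma^2/m)$. An odd rule has the same squared error at $b_i$ and at $-b_i$. When $b_i^2\le\sigma^2/m$, the two Gaussian laws have overlap at least $c$, so this error is at least $cb_i^2$. By Bessel's inequality and (28), the mean of $\|\hat f-f\|_{\mu_m}^2$ over signs and noise is at least $c\|f\|_\rho^2$.

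It remains to pass to $\|\cdot\|_\rho$. Since $\hat f\in V$, the difference $g=\hat f-f$ satisfies
$$W_m^{-2k}\|g\|_K^2\le\|g\|_{\mu_m}^2+W_m^{-2k}\|f\|_K^2\le\|g\|_{\mu_m}^2+C\|f\|_\rho^2.$$
Lemma 2.1(a) then gives $\|g\|_{\mu_m}^2\le2\|g\|_\rho^2+C\delta\|f\|_\rho^2$. The chosen inputs have probability at least $1/2$. So for some signs, $\mathbb E\|\hat f-f\|_\rho^2\ge c\|f\|_\rho^2\gtrsim\sigma^2J_*/m$. The argument at the start of (c) supplies the term $m^{-2s'}$ in this case too. □
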